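\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\numberwithin{equation}{section}

\title{On the de la Garza Phenomenon:\\ A Proof by Exchange of Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optimal design is much easier to find when its support is known to be
small. Yang (2010) considered models with one design variable on an interval,
whose information matrix is built from $k$ nonconstant smooth functions, the
last appearing only on the diagonal. He showed that, if certain iterated
derivatives do not vanish, every design is dominated in the Loewner ordering
by one based on about $k/2$ points, with prescribed end points among them.
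The original proof is a long induction, and the later proofs quote the theory
of principal representations in moment spaces. Can both be avoided? We show
that they can. Maximize the $k$th moment with the other moments fixed. If the
maximizer had too many support points, adding a small multiple of a divided
difference would improve it. This one step gives all four cases of the
theorem, and beyond linear algebra it needs only the mean value theorem and
Carath\'eodory's theorem. A short supplement gives uniqueness, interlacing,
and the known extensions to Chebyshev systems.
\end{abstract}

\section{Introduction}
To find a locally optimal design for a nonlinear model, one must choose the
support points, their weights, and also their number. The task is far easier
if every design is dominated, in the Loewner ordering of information matrices,
by a design from a small class. The same class then serves for every criterion
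that respects this ordering.

The first result of this kind is due to de la Garza (1954): polynomial
regression with $p$ parameters requires no more than $p$ design points. Yang
and Stufken (2009) obtained such results for nonlinear models with two
parameters, and Yang (2010) for any number of parameters. Yang's main result,
his Theorem 2, has four cases, which differ in the end points that the
dominating design uses. Its proof solves a nonlinear system for the new points
and weights by nested inductions and intermediate value arguments.

The simplest proof known to us is that of Dette and Melas (2011). They
maximize one moment of the design while holding the others fixed. To identify
the maximizer, they quote three results from Karlin and Studden (1966): the
Wronskian criterion for Chebyshev systems (Chapter XI), the description of the
boundary of a moment space (Theorem II.2.1), and the extremal property of the
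upper and lower principal representations (Section II.6). The last of these
already contains the four cases. Behind it stand supporting hyperplanes, the
counting of zeros of nonnegative generalized polynomials, and the construction
of such polynomials with prescribed zeros. The extension by Yang and Stufken
(2012) quotes Dette and Melas for existence, and the alternative proof by
Dette and Schorning (2013) again quotes Karlin and Studden.

How much of this theory does the theorem need? The purpose of this paper is to
show that one elementary fact is enough: the coefficients of a divided
difference alternate in sign. We keep the maximization of Dette and Melas, and
we replace everything after it by a single exchange of weights. No nonlinear
equation is solved, no hyperplane or multiple zero appears, and interior and
boundary moments are treated alike. The four cases are simply the four ways in
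which an alternating sequence of signs can begin and end. As in the earlier
work, a prescribed end point may have weight zero if the given design already
belongs to the small class (Remark \ref{rem:zero}).

Our contribution is the proof, and the statements are known. Theorems
\ref{main1} and \ref{fine} below are forms of the Markov--Krein theorem; see
Krein and Nudel'man (1977) or the survey by Pinelis (2011). Our two lemmas are
classical, and the repeated use of the mean value theorem in this setting goes
back to P\'olya (1922). Alternating coefficients also occur in the appendices
of Yang (2010) and Yang and Stufken (2012), where they serve to compare
designs whose existence is established by other means. On a finite set, the
same signs underlie the evenness condition of Gale (1963) and the linear
programming treatment of moment problems by Pr\'ekopa (1990), and our exchange
resembles a simplex step. We are not aware of an earlier proof of Yang's
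theorem along these lines.

Section 2 describes the strategy, and Section 3 proves the theorems. Section 4
treats polynomial regression and the extension to Chebyshev systems. A brief
discussion follows in Section 5. The Appendix proves the two lemmas. Results
of Yang (2010) are numbered as in the arXiv version.

\section{The strategy}
Let $A<B$ be finite. A design is a probability measure
$\xi=\sum_i\omega_i\delta_{c_i}$ with finite support in $[A,B]$, where
$\delta_c$ is the unit mass at $c$. Fix the parameter $\theta$, and suppose
that the information matrix has the form
\begin{equation}\label{infor}
I_\xi(\theta)=P(\theta)\Big(\sum_i\omega_iC(\theta,c_i)\Big)P(\theta)^T,
\end{equation}
where $C(\theta,c)$ is symmetric and $P(\theta)$ does not depend on $\xi$. The
entries of $C$ will be built from $\Psi_0=1$ and $k\geq1$ further functions
$\Psi_1,\ldots,\Psi_k$ of $c$.

For a finitely supported signed measure $\nu=\sum_i\nu_i\delta_{z_i}$, define
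the moments
\[
d_l(\nu)=\sum_i\nu_i\Psi_l(z_i),\qquad l=0,\ldots,k.
\]
We say that two designs \emph{match} if they have the same moments
$d_0,\ldots,d_{k-1}$. When $\Psi_k$ occurs only on the diagonal of $C$, a
design is dominated by any matching design with a larger $d_k$. We therefore
look for signed measures $\rho$ with
\begin{equation}\label{rho}
d_0(\rho)=\cdots=d_{k-1}(\rho)=0,\qquad d_k(\rho)=1.
\end{equation}
If $\rho$ is negative only at support points of $\xi$, then $\xi+\epsilon\rho$
is such a design for small $\epsilon>0$. The positive weights of $\rho$ may be
placed anywhere. A solution of (\ref{rho}) uses $k+1$ points, but only about
half of its weights are negative. This is why about $k/2$ support points
already allow an improvement.

\section{The approach}
\subsection{Algebra results}
Following Yang (2010), define
\begin{equation}\label{def:f}
f_{l,1}=\Psi_l'\quad(1\leq l\leq k),\qquad
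f_{l,t}=\Big(\frac{f_{l,t-1}}{f_{t-1,t-1}}\Big)'\quad(2\leq t\leq l\leq k).
\end{equation}

\noindent\textbf{Assumption.} On $[A,B]$, the derivatives in (\ref{def:f})
exist and are continuous, and no $f_{l,l}$ has a zero.

\medskip
The Assumption is in force throughout this section and the Appendix. It is
implied by Yang's, which asks for infinitely many derivatives. The product
$F=\prod_{l=1}^kf_{l,l}$ has a constant sign, which we denote by
$s\in\{-1,1\}$.

\begin{Lemma}\label{alt}
For any $A\leq z_0<\cdots<z_k\leq B$, the matrix
$M=(\Psi_l(z_i))_{i,l=0}^k$ is nonsingular, and the unique solution
$\rho=\sum_{i=0}^kr_i\delta_{z_i}$ of (\ref{rho}) satisfies
\[
s(-1)^{k-i}r_i>0,\qquad i=0,\ldots,k.
\]
\end{Lemma}

The proof is a short induction with the mean value theorem (see the Appendix).
We call $\rho$ the \emph{divided difference} on $z_0,\ldots,z_k$. Its signs do
not depend on the points. Let $m$ be the number of minus signs. Let
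$E\subseteq\{A,B\}$ contain $A$ exactly when the first sign is plus, and $B$
exactly when the last sign is plus. There are four possibilities:
\begin{equation}\label{table}
\begin{array}{cccccc}
\text{case}&k&F&\text{signs of }r_0,\ldots,r_k&m&E\\ \hline
\text{(a)}&2n-1&<0&{+}\,{-}\,\cdots\,{+}\,{-}&n&\{A\}\\
\text{(b)}&2n-1&>0&{-}\,{+}\,\cdots\,{-}\,{+}&n&\{B\}\\
\text{(c)}&2n&>0&{+}\,{-}\,\cdots\,{-}\,{+}&n&\{A,B\}\\
\text{(d)}&2n&<0&{-}\,{+}\,\cdots\,{+}\,{-}&n+1&\emptyset
\end{array}
\end{equation}
Let $\Xi$ be the class of designs with at most $m-1$ support points outside
$E$.

\begin{Theorem}\label{main1}
Every design $\xi$ matches a design $\tilde\xi\in\Xi$ with
$d_k(\tilde\xi)\geq d_k(\xi)$. The inequality is strict if $\xi\notin\Xi$.
\end{Theorem}

\begin{proof}
As $\eta$ ranges over all designs, the vectors $(d_1(\eta),\ldots,d_k(\eta))$
form the convex hull of a continuous curve in $\mathbb{R}^k$. By
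Carath\'eodory's theorem, each of them is a convex combination of $k+1$ points
of the curve. The hull is thus a continuous image of the product of
$[A,B]^{k+1}$ and a simplex, so it is compact. Hence some design $\tilde\xi$
maximizes $d_k$ among the designs that match $\xi$. Both assertions follow if
we show that no design $\eta\notin\Xi$ is a maximizer.

Choose $m$ support points of $\eta$ outside $E$. Add the midpoint of each
consecutive pair of chosen points, and add the points of $E$. By
(\ref{table}), this gives $k+1$ points $z_0<\cdots<z_k$, and their divided
difference $\rho$ is negative exactly at the $m$ chosen points. So, for small
$\epsilon>0$, the measure $\eta+\epsilon\rho$ is nonnegative. By (\ref{rho}),
it is a design that matches $\eta$, and its $k$th moment is
$d_k(\eta)+\epsilon$.
\end{proof}

\subsection{The main tools}
Yang's main theorem follows at once.

\begin{Theorem}[Yang, 2010, Theorem 2]\label{main2}
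Let the information matrix be as in (\ref{infor}), and let
$\Psi_1,\ldots,\Psi_k$ satisfy the Assumption. Suppose that each entry of
$C(\theta,\cdot)$ is either a linear combination of
$1,\Psi_1,\ldots,\Psi_{k-1}$, or a diagonal entry equal to $\Psi_k$. Then for
every design $\xi$ there is a design $\tilde\xi$ with
$I_\xi(\theta)\leq I_{\tilde\xi}(\theta)$ whose support lies in a set of
\begin{itemize}
\item[(a)] $(k+1)/2$ points including $A$, if $k$ is odd and $F<0$;
\item[(b)] $(k+1)/2$ points including $B$, if $k$ is odd and $F>0$;
\item[(c)] $k/2+1$ points including $A$ and $B$, if $k$ is even and $F>0$;
\item[(d)] $k/2$ points, if $k$ is even and $F<0$.
\end{itemize}
\end{Theorem}

\begin{proof}
Take $\tilde\xi\in\Xi$ from Theorem \ref{main1}. By (\ref{table}), its support
is as stated. Since the two designs match,
$I_{\tilde\xi}(\theta)-I_\xi(\theta)=P(\theta)DP(\theta)^T$, where $D$ is
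diagonal and each diagonal entry is $0$ or $d_k(\tilde\xi)-d_k(\xi)\geq0$.
\end{proof}

Yang takes $\Psi_1,\ldots,\Psi_k$ to be the distinct nonconstant entries of
$C$, and he adds an auxiliary function in some examples. The hypothesis above
covers both choices.

\begin{Remark}
The region may be $[A,\infty)$ in case (a), $(-\infty,B]$ in case (b), and any
interval in case (d), provided that the Assumption holds there. It suffices to
apply the theorem on a compact subinterval that contains $E$ and the support
of $\xi$.
\end{Remark}

On the way to his main theorem, Yang also determines the exact number of
support points of $\tilde\xi$ and their position relative to those of $\xi$.
We did not need this information, but it can be recovered from the following
consequence of Lemma \ref{alt}.

\begin{Lemma}\label{signs}
Let $\nu\neq0$ be a finitely supported signed measure on $[A,B]$ with
$d_0(\nu)=\cdots=d_{k-1}(\nu)=0$. Then $\nu$ has support points
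$z_0<\cdots<z_k$ at which its weights alternate in sign.
\end{Lemma}

\begin{Theorem}\label{fine}
Let $\tilde\xi\in\Xi$ match a design $\xi\neq\tilde\xi$. Then there are
$z_0<\cdots<z_k$ such that the points in the plus positions of (\ref{table})
form the support of $\tilde\xi$, and those in the minus positions are support
points of $\xi$. Moreover, $\tilde\xi$ has exactly $m-1+|E|$ support points,
including all of $E$, and $\xi\notin\Xi$. In particular, every design matches
exactly one member of $\Xi$.
\end{Theorem}

\begin{proof}
Apply Lemma \ref{signs} to $\nu=\tilde\xi-\xi$. The $m$ points in the minus
positions lie outside $E$, because only $z_0$ can equal $A$ and only $z_k$ can
equal $B$. If $\nu$ were positive at these points, they would be support
points of $\tilde\xi$, contrary to $\tilde\xi\in\Xi$. So $\nu$ is negative
there, they are support points of $\xi$, and $\xi\notin\Xi$. At the other
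$m-1+|E|$ points $\nu$ is positive, so these are support points of
$\tilde\xi$. A member of $\Xi$ cannot have more support points than this, and
it has this many only if its support contains $E$.
\end{proof}

\begin{Remark}\label{rem:zero}
If $\xi\notin\Xi$, Theorem \ref{fine} shows that all the points listed in
Theorem \ref{main2} have positive weight. If $\xi\in\Xi$, then
$\tilde\xi=\xi$, and a listed end point may have weight zero. This convention
is implicit in Yang's proof and explicit in Hu, Yang, and Stufken (2015). It
cannot be avoided: as Dette and Melas (2011) observed, in straight line
regression on $[0,1]$ the design $\delta_0$ is dominated only by itself.
\end{Remark}

\begin{Remark}
After a rescaling of the total weight, Theorems \ref{main1} and \ref{fine}
give Yang's Theorem 1, with its strict inequality and its exact number of
points. His hypothesis of at least $m$ given points must be understood to
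count distinct points outside $E$. Otherwise $\xi\in\Xi$, so $\xi$ is itself
the maximizer and a strict improvement is impossible.

They also give Yang's Lemma 1, in which all $f_{l,l}>0$ and the outer points
$\tilde c_0$ or $\tilde c_n$ may be prescribed. Use the prescribed points as
end points of the interval. In his cases (a) and (d), replace $\Psi_k$ by
$-\Psi_k$, which reverses the sign of $F$. The given design then has exactly
$m$ support points, all outside $E$. By Theorem \ref{fine} they fill the minus
positions, so the two supports interlace strictly.
\end{Remark}

\section{Applications}
\subsection{Polynomial regression}
For regression of degree $p\geq1$, the entries of $C$ are $c^{i+j}$,
$0\leq i,j\leq p$. Take $k=2p$ and $\Psi_l(c)=c^l$. Then
$f_{l,t}(c)=t\binom{l}{t}c^{l-t}$, so $f_{l,l}=l$, and case (c) of Theorem
\ref{main2} gives $p+1$ points including both end points. Here
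$r_i=1/\prod_{j\neq i}(z_i-z_j)$, and the signs in Lemma \ref{alt} can be read
off directly.

For example, let $p=2$ and $[A,B]=[-1,1]$, and let $\xi$ put weight $1/2$ at
each of $\pm1/2$. The proof of Theorem \ref{main1} uses the points
$-1,-1/2,0,1/2,1$, on which $\rho$ is proportional to $(1,-4,6,-4,1)$. Adding
one eighth of this vector gives weights $1/8,3/4,1/8$ at $-1,0,1$. The first
three moments are unchanged, and the fourth rises from $1/16$ to $1/4$.

\subsection{Models based on Chebyshev systems}
Continuous functions $u_0,\ldots,u_j$ form a Chebyshev system if
$\det(u_l(z_i))_{i,l=0}^j>0$ whenever $A\leq z_0<\cdots<z_j\leq B$. Dette and
Melas (2011) replaced the Assumption by a condition of this type, and Yang and
Stufken (2012) replaced the diagonal entry $\Psi_k$ by a block. Our proof
covers these extensions, since derivatives were used only for Lemma \ref{alt}.

\begin{Theorem}[Yang and Stufken, 2012]\label{block}
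In (\ref{infor}), let $C_{22}$ be a principal submatrix of $C$, and let every
entry outside it be a linear combination of a Chebyshev system
$\Psi_0=1,\Psi_1,\ldots,\Psi_{k-1}$. Suppose that, for a fixed $s\in\{-1,1\}$
and every vector $Q\neq0$, the functions
$\Psi_0,\ldots,\Psi_{k-1},sQ^TC_{22}Q$ form a Chebyshev system. Then the
conclusion of Theorem \ref{main2} holds with $s$ in place of $F$.
\end{Theorem}

\begin{proof}
Fix $Q\neq0$ and put $\Psi_k=Q^TC_{22}Q$. Let $M_i$ be the matrix $M$ of Lemma
\ref{alt} without row $i$ and the last column. By hypothesis, $s\det M>0$ and
$\det M_i>0$. Cramer's rule gives $r_i=(-1)^{k-i}\det M_i/\det M$, so the
conclusion of Lemma \ref{alt} holds. Lemma \ref{signs} and Theorems
\ref{main1} and \ref{fine} use only this conclusion and continuity. Hence
$\xi$ matches exactly one $\tilde\xi\in\Xi$, and
$d_k(\tilde\xi)\geq d_k(\xi)$.

We finish as Dette and Schorning (2013) do. Neither $\Xi$ nor the notion of
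matching depends on $Q$, so $\tilde\xi$ does not depend on $Q$. Therefore
$\int C\,d(\tilde\xi-\xi)$ is nonnegative definite on the block, and it is
zero elsewhere.
\end{proof}

\section{Discussion}
The usual reduction of a design moves weight among the existing support
points, and with $k$ constraints it may stop at $k$ points. The exchange used
here also moves weight to new points, so that only its negative half has to
fit inside the support. This accounts for the factor $1/2$ in the de la Garza
phenomenon. It accounts for the end points as well. If the first sign is plus,
then the leftmost point that loses weight needs a point to its left, and $A$
has none. The same holds for $B$ if the last sign is plus.

The proof obtains $\tilde\xi$ by compactness, and we make no claim about the
convergence of repeated exchanges. It also relies on the order of the real
line, so it does not address models with several design variables.

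\section{Appendix}
\subsection{A useful proposition}
For the induction we also allow $k=0$, with $F=1$ and $s=1$.

\begin{Proposition}\label{mvt}
Let $u=\sum_{l=0}^ka_l\Psi_l$ with $a=(a_0,\ldots,a_k)^T\neq0$, and let
$A\leq z_0<\cdots<z_k\leq B$. If $(-1)^{k-i}u(z_i)\geq0$ for all $i$, then
$sa_k>0$.
\end{Proposition}

\begin{proof}
The case $k=0$ is clear. Let $k\geq1$. A nonzero constant cannot satisfy the
hypothesis, so $(a_1,\ldots,a_k)\neq0$. The mean value theorem gives points
$y_i\in(z_i,z_{i+1})$ with
\[
(-1)^{k-1-i}u'(y_i)\geq0,\qquad i=0,\ldots,k-1.
\]
Put $\Phi_l=f_{l+1,1}/f_{1,1}$ for $l=0,\ldots,k-1$, and let $s_1$ be the sign
of $f_{1,1}$. Then $\Phi_0=1$, and the recursion (\ref{def:f}) applied to the
$\Phi_l$ produces the functions $f_{l+1,t+1}$. So the $\Phi_l$ satisfy the
Assumption, and their product $f_{2,2}\cdots f_{k,k}$ has sign $ss_1$. The
induction hypothesis, applied to
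\[
u'/|f_{1,1}|=\sum_{l=0}^{k-1}s_1a_{l+1}\Phi_l
\]
at the points $y_i$, gives $(ss_1)(s_1a_k)>0$.
\end{proof}

\subsection{Proofs of the lemmas}
\begin{proof}[Proof of Lemma \ref{alt}]
The vector $Ma$ lists the values $u(z_i)$. If $Ma=0$ with $a\neq0$, then
Proposition \ref{mvt} applies to both $a$ and $-a$, which is impossible. So
$M$ is nonsingular, and (\ref{rho}) says that $(r_0,\ldots,r_k)$ is the last
row of $M^{-1}$. Let $a$ be $(-1)^{k-i}$ times column $i$ of $M^{-1}$. Then
$u(z_i)=(-1)^{k-i}$, $u(z_j)=0$ for $j\neq i$, and $a_k=(-1)^{k-i}r_i$.
Proposition \ref{mvt} gives $s(-1)^{k-i}r_i>0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{signs}]
We use induction on the size of the support. If it is at most $k+1$, choose
$k+1$ points that contain the support, and let $\rho$ be their divided
difference. Since $M$ is nonsingular, $\nu=d_k(\nu)\rho$. As $\nu\neq0$, its
weights alternate by Lemma \ref{alt}.

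Otherwise, choose $k+1$ support points, with weights $\nu_i$ and divided
difference $\rho$. Let $t$ be a ratio $\nu_i/r_i$ of smallest absolute value.
Passing from $\nu$ to $\nu-t\rho$ preserves $d_0,\ldots,d_{k-1}$, removes at
least one support point, and reverses no sign. The result is nonzero, because
the weights at the other support points are unchanged. By induction it
alternates at $k+1$ support points, and $\nu$ alternates at the same points.
\end{proof}

\end{document}
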